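# Bregman Paths Select Graphical Models without the Irrepresentable Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Generalized Linearized Bregman Iteration (GLBI) replaces the Lasso path by one run of a simple recursion. Its model selection theory assumes an Irrepresentable Condition (IRR) along the unknown trajectory, which for squared loss reduces to the condition used for the Lasso. We show that for nonlinear losses the two paths obey different conditions. With no incoherence assumption, GLBI with the Gaussian likelihood recovers every forest. It needs only the minimax sample size, whatever the degrees, and it adds edges in the order of the Chow–Liu algorithm. It also recovers every walk-summable Gaussian model of sufficiently large girth, and every Ising forest under the composite likelihood or minimum probability flow loss. In contrast, every symmetric convex penalty on the Gaussian likelihood fails on a Markov chain. Conversely, there is a logistic model with diagonal Fisher information on which the Lasso is sign consistent while, with high probability, no GLBI iterate is. The classical IRR is therefore neither necessary nor sufficient for GLBI.

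## 1 Introduction

Let data come from a model with parameter $\theta^\star=(\alpha^\star,\beta^\star)$, where $\beta^\star$ is sparse. The usual way to estimate $E=\operatorname{supp}(\beta^\star)$ is to solve

$$\min_{\alpha,\beta}\ \ell(\alpha,\beta)+P(\beta),\tag{1.1}$$

with a convex loss $\ell$ and a penalty such as $P=\lambda\|\cdot\|_1$.

**Example 1 (Gaussian graphical model).** We observe $n$ independent draws from $N(0,\Sigma)$ on $\mathbb R^p$ and form the uncentered sample correlation matrix $S$. We may assume $\Sigma_{ii}=1$. Let $\Omega\succ0$ have diagonal $\alpha$ and off-diagonal entries $-\beta_{ij}$, with one coordinate per unordered pair. Then

$$\ell=\tfrac12\big(\operatorname{tr}(S\Omega)-\log\det\Omega\big),\qquad -\partial\ell/\partial\beta_{ij}=S_{ij}-(\Omega^{-1})_{ij}.$$

With the $\ell_1$ penalty, (1.1) is the graphical Lasso.

**Example 2 (Ising model).** We observe $n$ independent draws of $x\in\{\pm1\}^p$ with

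$$\mathbb P(x)\propto\exp\Big(\tfrac12\sum_i\alpha_i^\star x_i+\tfrac12\sum_{i<j}\beta^\star_{ij}x_ix_j\Big).$$

The loss is the sample mean of $\sum_i\varphi(x_i\eta_i)$, where $\eta_i=\alpha_i+\sum_{j\ne i}\beta_{ij}x_j$. The choice $\varphi(u)=\log(1+e^{-u})$ gives the composite likelihood. The choice $\varphi(u)=e^{-u/2}$ gives minimum probability flow (MPF; Sohl-Dickstein et al., 2011), whose nodewise form is the interaction screening loss of Vuffray et al. (2016).

**Example 3 (Logistic regression).** Here $\mathbb P(y=1\mid x)=\sigma(x^T\beta^\star)$ with $\sigma(u)=1/(1+e^{-u})$, and $\ell$ is the mean negative log-likelihood.

Let $H$ be the Hessian of the expected loss at $\theta^\star$, with $\alpha$ profiled out. Model selection by the $\ell_1$ penalty is governed by the *classical IRR*

$$\|H_{E^c,E}H_{E,E}^{-1}\|_\infty<1,\tag{1.2}$$

which is sufficient and, in its signed form, nearly necessary (Zhao and Yu, 2006; Ravikumar et al., 2010, 2011; Lee et al., 2015). For the graphical Lasso it fails on very small graphs (Meinshausen, 2008).

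Huang and Yao (2018) proposed to treat all these examples by GLBI:

$$\begin{aligned}\alpha_{k+1}&=\alpha_k-\kappa\delta\,\nabla_\alpha\ell(\theta_k),\\ z_{k+1}&=z_k-\delta\,\nabla_\beta\ell(\theta_k),\\ \beta_{k+1}&=\kappa\operatorname{sign}(z_{k+1})\,(|z_{k+1}|-1)_+ .\end{aligned}\tag{1.3}$$

Here $z_0=\beta_0=0$, $\alpha_0$ minimizes $\ell(\cdot,0)$, and the time $k\delta$ plays the role of $1/\lambda$. For squared loss, Osher et al. (2016) had proved sign consistency under (1.2). For general losses, Huang and Yao assumed a version of (1.2) summed along the trajectory. They verified it for logistic regression with Gaussian covariates, but not for a graphical model. This leaves two questions. Does (1.2) suffice for GLBI? Can GLBI select a graph that (1.1) cannot? We answer no to the first and yes to the second.

***Why should the two paths select differently?***

Take a Gaussian tree with $S=\Sigma$, and two vertices joined by edges with correlations $r_1,\dots,r_m\in(0,1)$, $m\ge2$. The graphical Lasso shrinks each $r_e$ by $\lambda$, and these biases add up along the path. For small $\lambda$ it can omit the pair only if

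$$\prod_e r_e\cdot\sum_e\frac1{r_e}\le1 .$$

For large $\kappa$, GLBI instead admits edge $e$ at time $1/r_e$ and fits it without bias. The dual variable $z$ of the pair grows at speed $\prod_e r_e$ until the last edge arrives, and then stops. Its final value is

$$\prod_e r_e\cdot\max_e\frac1{r_e},$$

which is always below one. Section 2 turns this observation into theorems for sampled data and for graphs with cycles. Section 3 gives the two separations from (1.1).

Other methods already learn these models. Chow and Liu (1968) handle trees, and nodewise regression satisfies its own incoherence condition on Gaussian trees. Anandkumar et al. (2012) treat walk-summable models of large girth by conditional covariance tests, with the same order of sample size as here. Incoherence can also be avoided by greedy search (Johnson et al., 2012; Kelner et al., 2020) or nonconvex penalties (Loh and Wainwright, 2017), and weakened by variable splitting (Huang et al., 2016). Our contribution is that the unmodified recursion (1.3) needs none of these devices. To our knowledge, these are its first guarantees for graphical models that assume nothing about the trajectory.

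## 2 Path Consistency of GLBI

Assume $E\neq\emptyset$ and write $s_e=\operatorname{sign}(\beta_e^\star)$. For $A\subseteq E$ define

$$\Theta_A=\{\theta:\beta_{A^c}=0\},\qquad \theta^A=\arg\min_{\Theta_A}\ell,\qquad g^A=-\nabla_\beta\ell(\theta^A).$$

Thus $\theta^E$ is the oracle estimator, and $g^A_e=0$ for $e\in A$.

Fix the sample. We call GLBI **path consistent on $[T_1,T]$** if for every $\zeta>0$ there are $\kappa_0,h_0>0$ such that the following hold whenever $\kappa\ge\kappa_0$ and $0<\kappa\delta\le h_0$.

- *No false positive:* $\operatorname{supp}(\beta_k)\subseteq E$ for all $k\delta\le T$.
- *Sign consistency:* $\operatorname{sign}(\beta_k)=\operatorname{sign}(\beta^\star)$ for all $T_1\le k\delta\le T$.
- *Oracle estimation:* $\|\theta_k-\theta^E\|_2\le\zeta$ for all $T_1\le k\delta\le T$.

As in Proposition 1 of Huang and Yao (2018), $\kappa$ is taken sufficiently large. The thresholds $\kappa_0,h_0$ may depend on the sample, and we do not bound the number of iterations.

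### 2.1 Basic Assumptions

The next two assumptions concern the sample loss. We will prove that they hold with high probability in each application.

**Assumption 1 (Restricted convexity).** The loss is convex and $C^2$ on an open convex domain containing $\theta_0$. Its restriction to $\Theta_E$ has a positive definite Hessian and compact sublevel sets.

**Assumption 2 (Residual signs).** There is $\gamma>0$ such that $s_eg_e^A\ge\gamma$ for all $A\subseteq E$ and $e\in E\setminus A$.

Define the **oracle path** by

$$\rho(t)=\int_0^t g^{A(u)}\,du,\qquad A(t)=\{e\in E:\ s_e\rho_e(t)=1\}.\tag{2.1}$$

It starts at zero and moves linearly until another coordinate of $E$ reaches the boundary, where that coordinate stays. So the path is unique, and each $e\in E$ enters once, at a time $\tau_e\le1/\gamma$. This is the inverse scale space flow restricted to $\Theta_E$. For squared loss, its piecewise linear structure appears in Burger et al. (2013) and Osher et al. (2016). Berthier and Pillaud-Vivien (2026) obtain such flows as limits of mirror flows.

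### 2.2 Path Consistency Theorems

**Theorem 1 (General criterion).** *Let Assumptions 1 and 2 hold, let $1/\gamma<T_1\le T$, and put $M=\max_{t\le T}\|\rho_{E^c}(t)\|_\infty$.*

1. *If $M<1$, GLBI is path consistent on $[T_1,T]$, and the time at which $\beta_e$ first becomes nonzero tends to $\tau_e$ as $\kappa\to\infty$.*
2. *If $M>1$, GLBI has a false positive by time $T$ for all large $\kappa$ and small $\kappa\delta$.*

The next three theorems are the main results. Throughout them $p\ge3$.

**Theorem 2 (Gaussian forests).** *There is an absolute constant $c>0$ with the following property. In Example 1, let $E$ be any forest, with $r_{\min}\le|\Sigma_e|\le r_{\max}<1$ on its edges. Suppose*

$$T:=c\sqrt{\frac{n(1-r_{\max})}{\log p}}\ \ge\ \frac4{r_{\min}}.$$

*Then with probability at least $1-1/p$, GLBI is path consistent on $[3/r_{\min},T]$, and $\tau_e=1/|S_e|$ for every edge.*

**Remark 1.** Edges enter in decreasing order of absolute sample correlation, which is the Chow–Liu order. The sample size required is

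$$n\gtrsim\frac{\log p}{r_{\min}^2(1-r_{\max})}.\tag{2.2}$$

It involves neither the degree nor the condition number of $\Sigma$. The graphical Lasso guarantee of Ravikumar et al. (2011) requires incoherence and $n\gtrsim d^2\log p$ at maximum degree $d$.

**Remark 2.** For $r_{\min}\le1/2$ and large $p$, no method improves the order of (2.2). The argument is standard; see Bresler and Karzand (2020) for Ising trees. Take $\lfloor p/3\rfloor$ disjoint chains $a'-a-b$ with edge correlations $r_{\max}$ and $r_{\min}$. In one chain, move the weak edge from $a$ to $a'$. The Kullback–Leibler divergence from the modified model to the original is $r_{\min}^2(1-r_{\max})/(1-r_{\min}^2)$. Fano's inequality over the choice of chain gives the claim.

Now let $R$ be the matrix of partial correlations, with zero diagonal, and let $R_{\min}=\min_{e\in E}|R_e|$. The model is *$\omega$-walk-summable* if the matrix $|R|$ of absolute values has operator norm at most $\omega<1$ (Malioutov et al., 2006). Every model with nonnegative partial correlations is walk-summable, as is every model with a strictly diagonally dominant precision matrix.

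**Theorem 3 (Gaussian models with cycles).** *For every $\omega\in(0,1)$ there is $c_\omega>0$ with the following property. Let the model of Example 1 be $\omega$-walk-summable, on any graph of girth at least $L\ge3$. Suppose*

$$T:=\frac{c_\omega}{\sqrt{(\log p)/n}+\omega^{L/8}}\ \ge\ \frac4{R_{\min}}.$$

*Then with probability at least $1-1/p$, GLBI is path consistent on $[3/R_{\min},T]$.*

**Remark 3.** For fixed $\omega$, it suffices that $n\gtrsim R_{\min}^{-2}\log p$ and $L\gtrsim\log(2/R_{\min})$. The girth need not grow with $p$, and the degrees are unrestricted. Some condition on short cycles is needed. The graph $K_{2,4}$ with partial correlations $1/3$ is walk-summable. Its two hubs have correlation $4/5$, while its edges have correlation $\sqrt{3/5}$. For large $n$, the first pair selected is therefore false.

**Theorem 4 (Ising forests).** *For every $d$ and $J$ there are $c,C>0$ with the following property. In Example 2, let $E$ be a forest of maximum degree at most $d$, with $|\alpha_i^\star|\le J$ and $\beta_{\min}\le|\beta^\star_e|\le J$ on its edges. Let $K=1$ for the MPF loss. For the composite loss, let $K$ be the number of vertices in the largest tree. Suppose*

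$$T:=\frac cK\sqrt{\frac n{\log p}}\ \ge\ \frac{2C}{\beta_{\min}}.$$

*Then with probability at least $1-1/p$, GLBI is path consistent on $[C/\beta_{\min},T]$.*

**Remark 4.** Since $J$ is arbitrary, all temperatures and external fields are covered. Condition (1.2) does not cover them. On a three-vertex chain with no field and equal couplings $\beta>0$, put $r=\tanh(\beta/2)$. The left side of (1.2) equals $2r/(1+\sqrt{1-r^2})$ for MPF and $r(1+r^2)$ for the composite loss. Both exceed one when $r>4/5$.

## 3 Comparisons with Convex Penalties

### 3.1 A Gaussian Chain That Defeats Every Symmetric Convex Penalty

Call $P$ *symmetric* if it is invariant under permutations and sign changes of the coordinates of $\beta$. Examples are the $\ell_1$, elastic net and sorted $\ell_1$ penalties, with any tuning.

**Theorem 5.** *Let $p\ge4$. Consider the Gaussian Markov chain with $\Sigma_{j,j+1}=0.8$ for $j\le p-2$ and $\Sigma_{p-1,p}=0.5$. Let $n\ge C\log p$ for a sufficiently large absolute constant $C$. With probability at least $1-1/p-2^{3-p}$, there is no symmetric convex $P$ for which a minimizer of (1.1) has support $E$.*

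The penalty may be chosen after seeing the data. By Theorem 2, GLBI with the same loss recovers this chain from $O(\log p)$ samples.

### 3.2 The Classical IRR Does Not Suffice for GLBI

**Theorem 6.** *For every $N\ge1$ there is a logistic model with $p=2N$, $|E|=N$ and a bounded fixed design $X$, defined for $n$ a multiple of $2N$, with the following properties.*

1. *The Fisher information per observation is a fixed positive diagonal matrix. In particular, the left side of (1.2) is zero.*
2. *The $\ell_1$-penalized estimator with $\lambda=n^{-1/3}$ is sign consistent with probability tending to one.*
3. *With probability at least $1-2^{-N}-o(1)$, no GLBI iterate has support $E$. This holds simultaneously for all $\kappa,\delta>0$ with $\kappa\delta\le4n/\|X\|_{\rm op}^2$.*

The bound on $\kappa\delta$ is the usual one, the inverse of the smoothness constant of the loss. Thus the trajectory condition of Huang and Yao cannot be replaced by (1.2). In this example both paths admit false variables early, but only the penalized path reliably removes them.

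## References

- Anandkumar, A., Tan, V., Huang, F. and Willsky, A. (2012). High-dimensional Gaussian graphical model selection: walk summability and local separation criterion. *JMLR* 13.
- Berthier, R. and Pillaud-Vivien, L. (2026). Incremental learning in mirror flows. arXiv:2606.23198.
- Bresler, G. and Karzand, M. (2020). Learning a tree-structured Ising model in order to make predictions. *Ann. Statist.* 48.
- Burger, M., Möller, M., Benning, M. and Osher, S. (2013). An adaptive inverse scale space method for compressed sensing. *Math. Comp.* 82.
- Chow, C. and Liu, C. (1968). Approximating discrete probability distributions with dependence trees. *IEEE Trans. Inform. Theory* 14.
- Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I.
- Fattahi, S. and Sojoudi, S. (2019). Graphical Lasso and thresholding: equivalence and closed-form solutions. *JMLR* 20.
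- Huang, C., Sun, X., Xiong, J. and Yao, Y. (2016). Split LBI: an iterative regularization path with structural sparsity. *NIPS*.
- Huang, C. and Yao, Y. (2018). A unified dynamic approach to sparse model selection. *AISTATS*. arXiv:1810.03608.
- Johnson, C., Jalali, A. and Ravikumar, P. (2012). High-dimensional sparse inverse covariance estimation using greedy methods. *AISTATS*.
- Kelner, J., Koehler, F., Meka, R. and Moitra, A. (2020). Learning some popular Gaussian graphical models without condition number bounds. *NeurIPS*.
- Lee, J., Sun, Y. and Taylor, J. (2015). On model selection consistency of regularized M-estimators. *Electron. J. Stat.* 9.
- Loh, P. and Wainwright, M. (2017). Support recovery without incoherence: a case for nonconvex regularization. *Ann. Statist.* 45.
- Malioutov, D., Johnson, J. and Willsky, A. (2006). Walk-sums and belief propagation in Gaussian graphical models. *JMLR* 7.
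- Meinshausen, N. (2008). A note on the Lasso for Gaussian graphical model selection. *Statist. Probab. Lett.* 78.
- Osher, S., Ruan, F., Xiong, J., Yao, Y. and Yin, W. (2016). Sparse recovery via differential inclusions. *Appl. Comput. Harmon. Anal.* 41.
- Ravikumar, P., Wainwright, M. and Lafferty, J. (2010). High-dimensional Ising model selection using $\ell_1$-regularized logistic regression. *Ann. Statist.* 38.
- Ravikumar, P., Wainwright, M., Raskutti, G. and Yu, B. (2011). High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electron. J. Stat.* 5.
- Sohl-Dickstein, J., Battaglino, P. and DeWeese, M. (2011). Minimum probability flow learning. *ICML*.
- Vuffray, M., Misra, S., Lokhov, A. and Chertkov, M. (2016). Interaction screening: efficient and sample-optimal learning of Ising models. *NIPS*.
- Watanabe, Y. and Fukumizu, K. (2009). Graph zeta function in the Bethe free energy and loopy belief propagation. *NIPS*.
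- Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. *JMLR* 7.

# Supplementary Material

We write $x=y\pm\varepsilon$ for $|x-y|\le\varepsilon$.

## A Limit Dynamics of GLBI

The *oracle iteration* is (1.3) with $\beta_{E^c}$ held at zero, while all coordinates of $z$ are still updated. GLBI coincides with it as long as $\|z_{k,E^c}\|_\infty\le1$.

**Lemma 1.** *In the setting of Theorem 1 there is $h_0>0$ such that, as $\kappa\to\infty$ and uniformly over $\kappa\delta\le h_0$, the oracle iteration satisfies*

$$\max_{k\delta\le T}\|z_k-\rho(k\delta)\|_\infty\to0,\qquad \sup_{k\delta\ge T_1}\|\theta_k-\theta^E\|_2\to0 .$$

*Moreover, $\beta_e$ first becomes nonzero at time $\tau_e+o(1)$.*

*Proof.* Put $h=\kappa\delta$ and $\Delta_k=\theta_{k+1}-\theta_k$.

*Step 1: descent.* The set $\mathcal K=\{\theta\in\Theta_E:\ell(\theta)\le\ell(\theta_0)+1\}$ is compact and convex. On it, the restricted Hessian lies between $\mu I$ and $\Lambda I$ for some $\mu,\Lambda>0$, and the full gradient is bounded and Lipschitz.

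Soft thresholding is monotone and 1-Lipschitz. So each coordinate of $\Delta_k$ is the corresponding coordinate of $-h\nabla\ell(\theta_k)$ times a number in $[0,1]$. Hence

$$\|\Delta_k\|_2\le h\|\nabla\ell(\theta_k)\|_2,\qquad \langle\nabla\ell(\theta_k),\Delta_k\rangle\le-\|\Delta_k\|_2^2/h.$$

Choose $h_0\le1/\Lambda$ so small that a step from $\Theta_E\cap\{\ell\le\ell(\theta_0)\}$ cannot leave $\mathcal K$. By induction, all iterates lie in $\mathcal K$ and

$$\ell(\theta_{k+1})\le\ell(\theta_k)-\|\Delta_k\|_2^2/(2h).\tag{A.1}$$

*Step 2: the iterates are usually near a restricted minimizer.* Let $A_k=\{e:\beta_{k,e}\beta_{k+1,e}>0\}$. On the coordinates of $\alpha$ and $A_k$, we have $\nabla\ell(\theta_k)=-\Delta_k/h$ and $\nabla\ell(\theta^{A_k})=0$. On $E\setminus A_k$, we have $|\beta_{k,e}|\le|\Delta_{k,e}|$. With $d_k=\|\theta_k-\theta^{A_k}\|_2$, it follows that

$$\mu d_k^2\le\langle\nabla\ell(\theta_k)-\nabla\ell(\theta^{A_k}),\theta_k-\theta^{A_k}\rangle\le(1/h+\Lambda)\|\Delta_k\|_2\,d_k.$$

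So $d_k\le2\|\Delta_k\|_2/(\mu h)$, and summing (A.1) gives

$$\sum_{k\ge0}\delta\, d_k^2\le\frac{8\,(\ell(\theta_0)-\ell(\theta^E))}{\mu^2\kappa}.\tag{A.2}$$

Put $A^\kappa(t)=A_{\lfloor t/\delta\rfloor}$ and $Y(t)=\int_0^tg^{A^\kappa(u)}du$. Note that $\delta\le h_0/\kappa\to0$. By (A.2) and Cauchy–Schwarz, $z_k=Y(k\delta)+o(1)$ uniformly for $k\delta\le T$.

*Step 3: identifying the limit.* Fix $e\in E$. Since $\beta_k$ is bounded, $|z_{k,e}|\le1+o(1)$. The function $s_eY_e$ has slope at least $\gamma$ when $e\notin A^\kappa$, and slope zero otherwise. So $e$ first belongs to $A^\kappa$ at a time $\tau_e^\kappa\le1/\gamma+o(1)$. At that time $|z_e|>1$, which gives $s_eY_e(\tau_e^\kappa)=1+o(1)$. Therefore $e$ is missing from $A^\kappa$ for only $o(1)$ time in $[\tau_e^\kappa,T]$.

Along any sequence with $\kappa\to\infty$, pass to a subsequence on which every $\tau^\kappa_e$ has a limit $\tilde\tau_e$. Then $Y$ converges uniformly to

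$$\tilde\rho(t)=\int_0^tg^{\{e:\ \tilde\tau_e\le u\}}\,du.$$

The function $s_e\tilde\rho_e$ increases strictly until $\tilde\tau_e$ and equals one from then on. So $\tilde\rho$ solves (2.1), and hence $\tilde\rho=\rho$ and $\tilde\tau_e=\tau_e$. This proves the first limit. It also gives the entry times, because $\beta_e\ne0$ at time $\tau_e^\kappa$, while $|\rho_e|<1$ before $\tau_e$.

*Step 4: reaching the oracle estimator.* We have $A^\kappa=E$ on all but $o(1)$ of the interval $(1/\gamma,T_1)$. By (A.2), some iterate before time $T_1$ is within $o(1)$ of $\theta^E$. By (A.1), all later iterates have loss at most $\ell(\theta^E)+o(1)$. Strong convexity on $\mathcal K$ gives the second limit. ∎

*Proof of Theorem 1.* Fix $e\in E$ and let $A=E\setminus\{e\}$. Since $g^A_e\neq0$, convexity gives

$$0>\ell(\theta^E)-\ell(\theta^A)\ge-g_e^A\beta_e^E.$$

So $\beta^E_e$ has sign $s_e$. If $M<1$, Lemma 1 shows that GLBI equals the oracle iteration up to time $T$ for large $\kappa$, and part 1 follows. If $M>1$, the oracle iteration has $\|z_{k,E^c}\|_\infty>1$ for some $k\delta\le T$. At the first such $k$, GLBI has a false positive. ∎

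## B Proof of Theorem 2 on Gaussian Forests

Suppose $W\succ0$ has unit diagonal and agrees with $S$ on $A$, and the off-diagonal support of $W^{-1}$ lies in $A$. The first-order conditions then give

$$\theta^A=W^{-1},\qquad g^A_{ij}=S_{ij}-W_{ij}.\tag{B.1}$$

Such a matrix for $A=E$ also yields Assumption 1, since $\operatorname{tr}(S\Omega)=\operatorname{tr}(W\Omega)$ on $\Theta_E$.

We construct these matrices from non-backtracking walks, which never immediately reverse a step. Given edge weights $v$, let $v(\pi)$ be the product of the weights along a walk $\pi$. Let $N(v)_{ij}$ be the sum of $v(\pi)$ over non-backtracking walks from $i$ to $j$, including the empty walk when $i=j$. The next identity is known from the theory of graph zeta functions; compare Watanabe and Fukumizu (2009).

**Lemma 2.** *If all $|v_e|<1$ and $N(|v|)$ is finite, then $N(v)\succ0$. Its inverse $B(v)$ has entries*

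$$B_{ii}=1+\sum_{a\sim i}\frac{v_{ia}^2}{1-v_{ia}^2},\qquad B_{ia}=-\frac{v_{ia}}{1-v_{ia}^2}\quad(a\sim i),$$

*and zeros elsewhere.*

*Proof.* Fix $j$, and let $F_{ia}$ be the part of $N_{ij}$ from walks that start with the step $i\to a$. Then $F_{ia}=v_{ia}(N_{aj}-F_{ai})$ and $F_{ai}=v_{ia}(N_{ij}-F_{ia})$. Solving gives

$$F_{ia}=\frac{v_{ia}N_{aj}-v_{ia}^2N_{ij}}{1-v_{ia}^2}.$$

Substituting in $N_{ij}=1_{i=j}+\sum_aF_{ia}$ gives $BN=I$. The same applies to $uv$ for $u\in[0,1]$. So $B(uv)$ is a continuous family of invertible symmetric matrices starting at $I$, and is positive definite. ∎

**Lemma 3.** *There is an absolute constant $C_0$ such that, if $\varepsilon:=C_0\sqrt{(\log p)/n}\le1/4$, the following hold with probability at least $1-1/p$.*

(a) *For all $i,j$, $\ |S_{ij}-\Sigma_{ij}|\le\varepsilon(1-|\Sigma_{ij}|)$.*

(b) *If $x_i$ and $x_j$ are independent given $x_a$, then $|S_{ij}-S_{ia}S_{aj}|\le\varepsilon\sqrt{1-|\Sigma_{ia}|}$.*

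(c) *For every finite family of pairs $f$, $\ |\prod_fS_f-\prod_f\Sigma_f|\le4\varepsilon\,(1-\prod_f|\Sigma_f|)$.*

*Proof.* The singular values of a standard Gaussian $n\times3$ matrix lie within $\sqrt3+u$ of $\sqrt n$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001). Take $u^2=8\log p$ and a union bound. On every three-element set $I$, the sample covariance then lies between $(1-\varepsilon')\Sigma_{II}$ and $(1+\varepsilon')\Sigma_{II}$, where $\varepsilon'=O(\sqrt{(\log p)/n})$. These bounds pass to principal submatrices and Schur complements.

In particular, $|S_{ij}-\Sigma_{ij}|=O(\varepsilon')$. Since $1-S_{ij}^2$ is a Schur complement divided by a diagonal entry, we also get $|S_{ij}^2-\Sigma_{ij}^2|=O(\varepsilon')(1-\Sigma_{ij}^2)$. The first bound gives (a) when $|\Sigma_{ij}|\le1/2$, and the two together give it otherwise.

In (b), the population Schur complement with respect to $a$ is diagonal. So the sample partial correlation

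$$\frac{S_{ij}-S_{ia}S_{aj}}{\sqrt{(1-S_{ia}^2)(1-S_{aj}^2)}}$$

is $O(\varepsilon')$. With (a), this proves (b).

For (c), put $q_f(u)=\Sigma_f+u(S_f-\Sigma_f)$ for $u\in[0,1]$. By (a), $|q_f'|\le2\varepsilon(1-|q_f|)$. Hence

$$\Big|\frac{d}{du}\prod_fq_f\Big|\le2\varepsilon\sum_f(1-|q_f|)\prod_{f'\ne f}|q_{f'}|\le2\varepsilon\Big(1-\prod_f|q_f|\Big).$$

The last inequality compares the chances of exactly one failure and at least one failure in independent trials. So $D=\max_u|\prod q_f-\prod\Sigma_f|$ satisfies $D\le2\varepsilon(1-\prod|\Sigma_f|+D)$, which gives (c). ∎

*Proof of Theorem 2.* Take $c=1/(20C_0)$. Then $T\varepsilon=\sqrt{1-r_{\max}}/20$ and $\varepsilon\le r_{\min}/80$. Work on the event of Lemma 3.

For connected $i,j$, let $\pi_{ij}$ be the path joining them and $P_{ij}=\prod_{e\in\pi_{ij}}S_e$. Apply Lemma 2 with $v_e=S_e1_{e\in A}$. By (B.1), Assumption 1 holds and

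$$g^A_{ij}=S_{ij}-P_{ij}\,1\{\pi_{ij}\subseteq A\}.$$

For $e\in E\setminus A$ this equals $S_e$. On a forest $\Sigma_e$ has sign $s_e$. So Assumption 2 holds with $\gamma=r_{\min}/2$, and $\tau_e=1/|S_e|$.

If $i$ and $j$ lie in different trees, then $|\rho_{ij}(t)|=t|S_{ij}|\le T\varepsilon<1$.

Otherwise let $i,j$ be nonadjacent. Let $ab$ be an edge of $\pi_{ij}$ with the smallest $|S_e|$, with $a$ on the side of $i$. Integrating the residual gives

$$\rho_{ij}(t)=P_{ij}\min(t,\tau_{ab})+t\,(S_{ij}-P_{ij}).\tag{B.2}$$

Correlations multiply along paths, so $Q:=|\Sigma_{ia}\Sigma_{bj}|\le r_{\max}$. By (c), the first term of (B.2) is at most $|P_{ia}P_{bj}|\le Q+4\varepsilon(1-Q)$ in absolute value. For the second term, write

$$S_{ij}-P_{ij}=(S_{ij}-S_{ia}S_{aj})+S_{ia}(S_{aj}-S_{ab}S_{bj})+S_{ab}(S_{ia}S_{bj}-P_{ia}P_{bj}).$$

The first bracket vanishes if $i=a$, and the second if $j=b$. Otherwise (b) bounds each by $\varepsilon\sqrt{1-Q}$. By (c), both products in the third bracket are within $4\varepsilon(1-Q)$ of $\Sigma_{ia}\Sigma_{bj}$. Thus for $t\le T$,

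$$|\rho_{ij}(t)|\le Q+4\varepsilon(1-Q)+10T\varepsilon\sqrt{1-Q}\le Q+\big(4\varepsilon+\tfrac12\big)(1-Q)<1.$$

Theorem 1 completes the proof. ∎

## C Proof of Theorem 3 on Models with Cycles

*Step 1: representing the true model.* The matrix $\Sigma$ is the correlation matrix of $(I-R)^{-1}=\sum_mR^m$. Lift the weights $R_e$ to the universal covering tree of each component. Let $\Gamma(x,y)$ be the total weight of all walks from $x$ to $y$ in this tree. These sums converge absolutely by walk-summability.

A walk in a tree uses each edge of the path between its endpoints an odd number of times, and every other edge an even number of times. So all terms of $\Gamma(x,y)$ have the same sign, and $d_x:=\Gamma(x,x)\ge1$. For a lift $xy$ of an edge $e$, set

$$v_e=\Gamma(x,y)/\sqrt{d_xd_y}.$$

Neither $d_x$ nor $v_e$ depends on the lift chosen. Following the edge by a closed walk, or preceding it by one, shows that $|\Gamma(x,y)|\ge|R_e|\max(d_x,d_y)$. Hence $s_ev_e\ge R_{\min}$.

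If $w$ lies between $x$ and $y$, splitting walks at their first visit to $w$ gives $\Gamma(x,y)=\Gamma(x,w)\Gamma(w,y)/d_w$. So $\Gamma(x,y)/\sqrt{d_xd_y}$ is the product of the $v_e$ along the path. Paths in the cover correspond to non-backtracking walks in the graph. Therefore

$$(I-R)^{-1}_{ij}=\sqrt{d_id_j}\,N(v)_{ij}.$$

A walk in the tree is at least as long as the path between its endpoints. Summing over non-backtracking walks $\pi$ from $i$ to $j$, we get

$$\sum_\pi\omega^{-|\pi|/2}|v(\pi)|\le\sum_m\omega^{-m/2}(|R|^m)_{ij}\le\frac1{1-\sqrt\omega}.\tag{C.1}$$

*Step 2: discarding long walks.* Put

$$\varepsilon=C_0\sqrt{\frac{\log p}n}+\frac{\omega^{L/8}}{1-\sqrt\omega},\qquad \omega'=\frac{1+\omega}2,\qquad C_\omega=7+\frac7{1-\omega'}.$$

By the hypothesis, a small enough $c_\omega$ ensures

$$7\varepsilon\le(\omega^{-1/4}-1)R_{\min},\quad \omega+9\varepsilon\le\omega',\quad C_\omega\varepsilon\le R_{\min}/2,\quad 2C_\omega\varepsilon T<1-\omega'.$$

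There is at most one non-backtracking walk of length less than $L/2$ from $i$ to $j$, since the union of two would contain a cycle shorter than $L$. Call it $\pi_{ij}$, and give it weight zero if it does not exist. By (C.1), whenever $|v'_e|\le\omega^{-1/4}|v_e|$ for all $e$,

$$N(v')_{ij}=v'(\pi_{ij})\pm\varepsilon.\tag{C.2}$$

If also all $|v_e'|<1$, the correlation matrix $W(v')$ of $N(v')$ satisfies

$$W(v')_{ij}=v'(\pi_{ij})\pm3\varepsilon.\tag{C.3}$$

The spectrum of $V=(I-R)^{-1}$ lies in $[1/(1+\omega),1/(1-\omega)]$. For $i\ne j$, the sum and difference of $\mathbf e_i/\sqrt{V_{ii}}$ and $\mathbf e_j/\sqrt{V_{jj}}$ have equal length. Their quadratic forms under $V$ are $2(1+\Sigma_{ij})$ and $2(1-\Sigma_{ij})$, so $|\Sigma_{ij}|\le\omega$. Now (C.2) gives $|v_e|\le\omega+2\varepsilon$. By (C.3) and Lemma 3(a), with probability at least $1-1/p$,

$$S_{ij}=v(\pi_{ij})\pm4\varepsilon\quad\text{for all }i,j.\tag{C.4}$$

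*Step 3: the restricted fits.* Fix $A\subseteq E$. Consider the box of weights $v'$ that vanish off $A$ and satisfy $v_e'=v_e\pm7\varepsilon$ on $A$. On this box $|v'_e|\le\omega'$, and both Lemma 2 and (C.3) apply. By (C.3) and (C.4), the continuous map

$$v'_e\mapsto v_e'+S_e-W(v')_e\qquad(e\in A)$$

sends the box into itself. Brouwer's theorem gives a fixed point, at which $W(v')$ is the matrix required in (B.1). In particular, Assumption 1 holds.

If $\pi_{ij}\not\subseteq A$, then $v'(\pi_{ij})=0$. If $\pi_{ij}\subseteq A$ has length $m$, then

$$|v'(\pi_{ij})-v(\pi_{ij})|\le7\varepsilon m(\omega')^{m-1}\le7\varepsilon/(1-\omega').$$

Hence, for every $A\subseteq E$,

$$g^A_{ij}=v(\pi_{ij})\,1\{\pi_{ij}\not\subseteq A\}\pm C_\omega\varepsilon.\tag{C.5}$$

So Assumption 2 holds with $\gamma=R_{\min}/2$.

*Step 4: the oracle path.* Let $ij\notin E$ and $t\le T$. If $\pi_{ij}$ does not exist, then $|\rho_{ij}(t)|\le C_\omega\varepsilon T<1$. Otherwise, let $e$ be the last of its edges to enter. The path has at least two edges, so $|v(\pi_{ij})|\le\omega'|v_e|$. Integrating (C.5) for $e$ gives $|v_e|\min(t,\tau_e)\le1+C_\omega\varepsilon T$. Integrating it for $ij$ then gives

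$$|\rho_{ij}(t)|\le\omega'|v_e|\min(t,\tau_e)+C_\omega\varepsilon T\le\omega'+2C_\omega\varepsilon T<1.$$

Theorem 1 completes the proof. ∎

## D Proof of Theorem 4 on Ising Forests

Bars denote population quantities. All constants in this section depend only on $d$ and $J$.

*Step 1: population residuals.* Fix $A\subseteq E$, and let $\partial_Ai$ be the neighbors of $i$ in $A$. The marginal law on each component of $A$ is an Ising model on that subtree with the original couplings. Its fields $\bar\alpha_i^A$ are bounded by $(d+1)J$, since summing out an attached subtree changes a field by at most $J$. Put $\bar\theta^A=(\bar\alpha^A,\beta^\star1_A)$ and $\psi=-\varphi'$.

At $\bar\theta^A$ we have $\mathbb P(x_i=1\mid x_{\partial_Ai})=\sigma(\eta_i)$. Direct substitution gives

$$\mathbb E[x_i\psi(x_i\eta_i)\mid x_{\partial_Ai}]=0,\qquad w_i^A:=\mathbb E\,\psi(x_i\eta_i)=\tfrac12\,\mathbb E\big[\operatorname{Var}(x_i\mid x_{\partial_Ai})^q\big],\tag{D.1}$$

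where $q=1$ for the composite loss and $q=1/2$ for MPF. So $\bar\theta^A$ minimizes the population loss on $\Theta_A$.

Let $V_i=\operatorname{Var}(x_i)$, and let $c_{ij}=\operatorname{Cov}(x_i,x_j)/V_i$ be the slope of the affine function $\mathbb E[x_j\mid x_i]$. Slopes multiply along paths. On an edge, $\mathbb E[x_a\mid x_i]=\tanh((h+\beta^\star_{ia}x_i)/2)$ for a bounded field $h$. So $c_{ia}$ has sign $s_{ia}$, and

$$\beta_{\min}\lesssim|c_{ia}|\le\tanh(J/2).$$

By Jensen's inequality, $w_i^A\le w_i^\emptyset=V_i^q/2$. Also $|c_{ia}|\le\min(1,V_a/V_i)\le(V_a/V_i)^q$. Therefore

$$|c_{ia}|\,w_i^A\le w_a^\emptyset.\tag{D.2}$$

The population residual is $\bar g_{ij}^A=u_{ij}+u_{ji}$, where $u_{ij}=\mathbb E[x_i\psi(x_i\eta_i)x_j]$. If $i$ and $j$ are disconnected, then $u_{ij}=0$. Otherwise let $ia$ be the first edge on the path from $i$ to $j$.

- If $ia\in A$, then $x_j$ is independent of $x_i$ given $x_{\partial_Ai}$. So $u_{ij}=0$ by (D.1).
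- If $ia\notin A$, then $x_j$ is independent of $x_{\partial_Ai}$ given $x_i$. Replacing $x_j$ by $\mathbb E[x_j\mid x_i]$ gives $u_{ij}=c_{ij}w_i^A$.

The weights $w_i^A$ are bounded below. Hence $s_e\bar g_e^A\ge c_1\beta_{\min}$ for $e\in E\setminus A$ and some $c_1>0$. We take $C=\max(3/c_1,J)$ in the theorem, so that $T\ge1$.

*Step 2: sample residuals.* By Hoeffding's inequality, with probability at least $1-1/p$, all empirical marginals on at most $d+2$ spins are within $O(\varepsilon_0)$ of the true ones in total variation. Here $\varepsilon_0=\sqrt{(\log p)/n}=c/(KT)$.

For small $c$, every configuration of each closed neighborhood then occurs in the sample. Each node's loss is thus coercive in its parameters on $\Theta_E$ and has a positive definite Hessian. This gives Assumption 1. On $\Theta_E$, each gradient coordinate is a sum of at most two averages of functions of at most $d+2$ spins. So the sample and population gradients differ by $O(\varepsilon_0)$ in $\ell_\infty$, uniformly over $A$ and over $\theta\in\Theta_A$ with $\|\theta-\bar\theta^A\|_\infty\le1$.

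Let $H_A$ be the population Hessian on $\Theta_A$ at $\bar\theta^A$. We claim that $\|H_A^{-1}\|_\infty=O(\sqrt K)$.

For the composite loss, $H_A$ has eigenvalues bounded below and is block diagonal with blocks of size at most $2K$. This proves the claim in that case.

For MPF, tilting the law of a component by $e^{-x_i\eta_i/2}$ disconnects vertex $i$. Its neighbors become independent, with means $m_{ia}$ bounded away from $\pm1$. The quadratic form of $H_A$ at a vector $(y_i,y_e)$ is therefore

$$\sum_i\frac{w_i^A}2\Big[\Big(y_i+\sum_{a\in\partial_Ai}m_{ia}y_{ia}\Big)^2+\sum_{a\in\partial_Ai}(1-m_{ia}^2)\,y_{ia}^2\Big].$$

Thus $H_A=F^TDF$, where $D$ is diagonal and bounded below, and $F$ adds $\sum_am_{ia}y_{ia}$ to each $y_i$. The absolute row and column sums of $F^{-1}$ are at most $d+3$. So $\|H_A^{-1}\|_\infty=O(1)$.

Now consider the map $\theta\mapsto\theta-H_A^{-1}\nabla_{\Theta_A}\ell(\theta)$. It sends the $\ell_\infty$ ball of radius $r\le1$ about $\bar\theta^A$ into the ball of radius $C_2\sqrt K(\varepsilon_0+r^2)$. Take $r=2C_2\sqrt K\varepsilon_0$. Since $K\varepsilon_0\le c$, the ball is mapped into itself when $c$ is small. By Brouwer's theorem it contains $\theta^A$. Consequently, for all $A\subseteq E$,

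$$\|g^A-\bar g^A\|_\infty\le\xi/T,\qquad \xi=O(c).\tag{D.3}$$

For small $c$, Assumption 2 holds with $\gamma=c_1\beta_{\min}/2$, and $1/\gamma<C/\beta_{\min}$.

*Step 3: the oracle path.* Along the sample path (2.1), define for each directed edge

$$U_{ia}(t)=\int_0^tw_i^{A(u)}\,1\{ia\notin A(u)\}\,du.$$

Let $t\le T$. By Step 1 and (D.3), every edge satisfies

$$s_{ia}\rho_{ia}=|c_{ia}|U_{ia}+|c_{ai}|U_{ai}\pm\xi.\tag{D.4}$$

By (D.2), the sum of the first two terms grows at rate at most $2w_a^\emptyset$. This holds for every edge at $a$. So within $[0,T]$ none of them enters before $t_a=(1-\xi)/(2w_a^\emptyset)$, and until then $w_a^{A(u)}=w_a^\emptyset$. For $t\ge t_a$ it follows that $U_{ai}(t)\ge(1-\xi)/2$. Since $s_{ia}\rho_{ia}\le1$, equation (D.4) gives

$$|c_{ia}|U_{ia}(t)\le1-|c_{ai}|/2+2\xi.\tag{D.5}$$

For $t<t_a$ the left side is at most $1/2$ by (D.2), so (D.5) holds then too.

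Let $i,j$ be nonadjacent and joined by the path $i,a,\dots,b,j$, where possibly $a=b$. Put $\chi=|c_{ai}|$ and $\chi'=|c_{bj}|$. Then $|c_{ij}|\le|c_{ia}|\chi'$ and $|c_{ji}|\le|c_{jb}|\chi$. By Step 1, (D.3) and (D.5),

$$\begin{aligned}|\rho_{ij}(t)|&\le|c_{ij}|U_{ia}+|c_{ji}|U_{jb}+\xi\\&\le\chi'(1-\chi/2)+\chi(1-\chi'/2)+5\xi\\&=1-(1-\chi)(1-\chi')+5\xi.\end{aligned}$$

Choose $c$ so that $5\xi<(1-\tanh(J/2))^2$. The last expression is then below one. Disconnected pairs satisfy $|\rho_{ij}|\le\xi$. Theorem 1 completes the proof. ∎

## E Proofs of the Comparisons

*Proof of Theorem 5.* By Lemma 3(a), all sample correlations are within $0.03$ of the true ones with probability at least $1-1/p$. Work on this event.

Suppose a minimizer has support $E$, and let $W=\Omega^{-1}$. Then $W_{ii}=1$, and $\xi=(S_{ij}-W_{ij})_{i<j}$ is a subgradient of $P$ at $\beta$. By symmetry, $\langle\xi,\beta'-\beta\rangle\le0$ for every signed permutation $\beta'$ of $\beta$. Flipping one sign gives $\xi_e\beta_e\ge0$. Exchanging an edge with a non-edge, with either sign, gives

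$$|\xi_f|\le\lambda:=\min_{e\in E}|\xi_e|\qquad(f\notin E).\tag{E.1}$$

Since $W$ is a tree model, its correlations multiply along paths, as in the closed form of Fattahi and Sojoudi (2019). Also $W_e$ has the sign of $\beta_e$. Because $W_e+\xi_e=S_e>0$, we get $W_e>0$ and $0\le\xi_e<S_e$. In particular $\lambda<0.53$.

For $j\le p-3$, let $e=(j,j+1)$, $e'=(j+1,j+2)$ and $D_j=S_{j,j+2}-S_eS_{e'}$. Since $S_e+S_{e'}\ge1.54$,

$$\xi_{j,j+2}=S_{j,j+2}-W_eW_{e'}\ge D_j+\lambda(S_e+S_{e'}-\lambda)\ge D_j+\lambda.$$

So (E.1) forces $D_j\le0$ for all $j\le p-3$.

Let $X_j\in\mathbb R^n$ be the data columns, and let $\Pi$ project orthogonally to $X_{j+1}$. Then $D_j$ has the sign of $\langle X_{j+2}-0.8X_{j+1},\Pi X_j\rangle$. Given $X_1,\dots,X_{j+1}$, this is almost surely a nondegenerate centered Gaussian. The signs of the $D_j$ are therefore independent and fair. They are all negative with probability $2^{3-p}$. ∎

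*Proof of Theorem 6.* Put $\nu=4\sigma'(4)/\sigma'(1)\approx0.359$. Split the coordinates into $N$ blocks of two, with $\beta^\star=(1,0)$ in each. For each block, take $n/(2N)$ rows equal to $(1,-6\nu)$ and $n/(2N)$ rows equal to $(4,6)$, with zeros outside the block.

The loss separates over blocks. Within a block, the off-diagonal Fisher entry is proportional to $-6\nu\sigma'(1)+24\sigma'(4)=0$. This proves part 1.

Fix a block with parameter $(b_1,b_2)$. Let $\hat y_1,\hat y_2$ be the frequencies of the label $1$ on its two kinds of rows. The negative gradient is $(G_1,G_2)/(2N)$, where

$$\binom{G_1}{G_2}=\big(\hat y_1-\sigma(b_1-6\nu b_2)\big)\binom1{-6\nu}+\big(\hat y_2-\sigma(4b_1+6b_2)\big)\binom46 .$$

So $G_2(b,0)=6\,(Z+F(b))$, with

$$Z=\hat y_2-\sigma(4)-\nu\big(\hat y_1-\sigma(1)\big),\qquad F(b)=\sigma(4)-\sigma(4b)-\nu\big(\sigma(1)-\sigma(b)\big).$$

The ratio $\sigma'(4b)/\sigma'(b)=\cosh^2(b/2)/\cosh^2(2b)$ decreases strictly in $|b|$. Hence $F'<0$ on $(-1,1)$ and $F'>0$ outside $[-1,1]$. Since $F(1)=0$ and $F(-\infty)=\sigma(4)-\nu\sigma(1)>0$, we have $F\ge0$ everywhere. Also $F'(1)=0$.

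For part 2, the equation $G_1(b,0)=2N\lambda$ has a solution $b=1+O_P(\lambda)$. At that point,

$$G_2(b,0)=O_P(n^{-1/2}+\lambda^2)=o_P(\lambda).$$

So $(b,0)$ satisfies the optimality conditions with probability tending to one. The minimizer is unique by strict convexity.

For part 3, as $n\to\infty$ the values $G_1(0,0)$ and $G_2(0,0)$ converge in probability to approximately $2.16$ and $2.39$. So with probability tending to one, the first nonzero iterate in the block has $b_2>0$.

Suppose also that $Z>0$. The gradient is $\Lambda$-Lipschitz with $\Lambda=\|X\|_{\rm op}^2/(4n)$. Whenever $b_2>0$, the next dual iterate $z_2^+$ therefore satisfies

$$\kappa(z_2^+-1)=b_2+\kappa\delta\,\frac{G_2(b_1,b_2)}{2N}\ge(1-\kappa\delta\Lambda)\,b_2+\kappa\delta\,\frac{6Z}{2N}>0.$$

Thus $b_2$ stays positive forever, and the block never has the true support. By the central limit theorem, $\mathbb P(Z>0)\to1/2$. The $N$ blocks are independent, so at least one has $Z>0$ with probability tending to $1-2^{-N}$. ∎
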